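# Can One Hear Robustness from Sharpness?

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat loss is often read as evidence of adversarial robustness, but flatness is confounded with confidence: scaling up the last layer flattens a network without moving its decision boundary. We ask what is left once this confounder is removed. If relative sharpness is known at *every* scale, does it determine robustness in feature space?

With two classes it does. Moreover, a power law for sharpness forces the matching power law for vulnerability exactly when a Dirichlet series has no zero on a vertical line. The implication holds at the generic exponent 1 and fails at 3/2 and 2. There are no other exceptions if and only if the Riemann hypothesis holds.

With three or more classes the answer is no. We construct data distributions on which one linear classifier has exactly the same sharpness at every scale, but very different robust accuracy: 92% and 4% for 100 classes. The rate at which inputs become attackable is determined up to a factor $1+\frac{k-2}{k-1}\log k$ for $k$ classes, and this factor is attained. No finite number of derivatives of the loss, measured at all scales, restores determination.

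## 1 Introduction

It would be convenient if the adversarial robustness of a network could be read from the curvature of its loss. Walter et al. (2025) identify an obstacle. Their closed form for relative sharpness is governed by the confidence term $\sum_j p_j(1-p_j)$. Replacing the last layer $w$ by $sw$ changes no prediction, yet drives the sharpness at a correctly classified sample to zero. They conclude by calling for notions of flatness that separate confidence from geometry.

Their scaling experiment suggests a candidate. Instead of choosing one scale $s$, keep the whole curve $s\mapsto\kappa(sw)$, which we call the *sharpness profile*. Any correction for confidence that is computed from the sharpness of the rescaled networks is a function of this curve. Its information content therefore limits all such corrections at once.

An informal calculation shows that the profile does contain geometry. Take two classes and unit-norm features, and suppose that the logit margin $m$ has density $C$ near zero. Then

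$$
\frac{\kappa(sw)}{\|w\|_2}=s\,\mathbb E\Big[\tfrac12\operatorname{sech}^2\tfrac{sm}{2}\Big]\;\longrightarrow\; C\int_0^\infty\tfrac12\operatorname{sech}^2\tfrac u2\,du=C .
$$

On a population, sharpness cannot be scaled away. What survives is the rate at which inputs become attackable as the radius grows. This calculation goes from robustness to sharpness, and it assumes a regular margin distribution. We study the opposite direction with no such assumption, and the answer depends on the number of classes.

Our contributions are as follows.

(i) For two classes, we show that the profile determines the margin distribution. We characterize the exponents at which its decay determines the decay of vulnerability (Theorems 5 and 6).

(ii) For every $k\ge3$, we construct distributions with identical profiles and very different robust accuracies. We find the exact factor by which their vulnerabilities can differ (Theorems 9 and 10).

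(iii) We show that for $k\ge3$ the failure persists for the full Hessian, and for all derivatives of the loss up to any fixed order, at any depth (Theorem 11).

## 2 Related Work

**Flatness and robustness.** Dinh et al. (2017) changed the sharpness of a network without changing its function. Relative flatness (Petzka et al., 2021) was designed to resist such reparameterizations. Our counterexamples are of the opposite kind: weights and sharpness stay fixed while robustness changes.

Walter et al. (2025) derive a robustness radius from sharpness at one scale. Opazo (2026) shows that this derivation drops a first-order term, and repairs it. Morosini et al. (2026) bound Gauss–Newton sharpness by an exponential moment of the robust margin. These results are inequalities at a single scale, and they leave open what curvature determines.

**Temperature.** Mattei and Loureiro (2026) study elementary properties of temperature scaling. Kühn et al. (2026) use the boundary layer of a confident softmax to derive learning curves. Closest to our two-class setting, Khandale (2026) writes the temperature profile of a binary Bayes-error proxy as an expectation over the margin. Power laws for small margins go back to Mammen and Tsybakov (1999). We know of no earlier study of the inverse problem for sharpness.

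**Tauberian theory and inverse problems.** The proof of Theorem 6 uses the method of Wiener (1932) in the finite form of Graham and Vaaler (1981). That a logistic kernel leads to a criterion for the Riemann hypothesis is due to Salem (1953). Zeta zeros also appear as unrecoverable frequencies in arXiv:2612.15215. We claim nothing new about $\zeta$, only the resulting classification for sharpness.

The multiclass results do not use this theory. Lemma 8 exploits the commutativity of convolution, as does the construction of homometric sets (Rosenblatt and Seymour, 1982). Our title borrows from Kac (1966).

## 3 Preliminaries

A model has a feature extractor $\phi$, a last layer $w\in\mathbb R^{k\times d}$, logits $z=w\phi(x)$ and softmax output $p(z)$. Inputs follow a distribution $\mathcal D$. Put

$$
J(z)=\operatorname{diag}(p)-pp^\top,\qquad G(z)=\operatorname{Tr}J(z)=1-\|p(z)\|^2 .
$$

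The last-layer Hessian of the cross-entropy is $H(w)=\mathbb E[J(z)\otimes\phi\phi^\top]$. Following Walter et al. (2025), relative sharpness is $\kappa(w)=\|w\|_2\operatorname{Tr}H(w)$.

The trace weights each input by $\|\phi(x)\|^2$. We normalize $\mathbb E\|\phi\|^2=1$ and call the law $\mu$ of $z$ under $\|\phi\|^2\mathcal D$ the *logit law*. For unit-norm features it is the ordinary law of the logits.

**Definition 1 (Sharpness profile).** For $s>0$, let $T(s)=\operatorname{Tr}H(sw)=\int G(sz)\,d\mu(z)$.

Since $\kappa(sw)=s\|w\|_2T(s)$, the two curves carry the same information for a given $w$. The same is true if $\|w\|_2$ is replaced by $\|w\|_F^2$.

**Definition 2 (Vulnerability curve).** Let $m(z)$ be the gap between the largest and second-largest logit. The vulnerability curve is $R(t)=\mu(m\le t)$.

Let $\omega=\max_{i,j}\|w_i-w_j\|$. If the rows of $w$ are equidistant, as they always are for $k=2$, then $m/\omega$ is exactly the distance to the decision boundary in feature space. If $\phi$ is $L$-Lipschitz, then $m/(\omega L)$ is the standard certified radius in input space (Tsuzuku et al., 2018). Our counterexamples use linear classifiers with equidistant rows, so they concern exact input-space robustness.

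We write $m_3(z)$ for the gap between the largest and third-largest logit, with $m_3=\infty$ if $k=2$.

## 4 What Does the Profile See?

Two configurations of logits are extreme. In one, a single rival trails the winner by $u$ and the others are infinitely far behind. In the other, all rivals trail by $u$. Their sharpness is $g_2(u)$ and $g_k(u)$, where

$$
g_k(u)=G(ue_1)=\frac{k-1}{k}\Big[1-\Big(\frac{e^u-1}{e^u+k-1}\Big)^2\Big],\qquad g_2(u)=\tfrac12\operatorname{sech}^2\tfrac u2 .
$$

**Lemma 3.** *For every $z$, the map $s\mapsto G(sz)$ is nonincreasing on $[0,\infty)$, and*

$$
g_2(sm)\le G(sz)\le\min\big\{g_k(sm),\;g_2(sm)+2(k-2)e^{-sm_3}\big\}.
$$

The lower bound already gives a guarantee that rescaling cannot improve.

**Corollary 4.** *Let $\phi$ be $L$-Lipschitz with $\|\phi\|\ge r$, and let $\kappa^*=\sup_{s>0}\kappa(sw)$. The fraction of inputs whose prediction can be changed within radius $\delta$ is at most $3.2\,L\delta\kappa^*/r^2$.*

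To go beyond inequalities, we need the moments

$$
M_k(\alpha)=\alpha\int_0^\infty g_k(u)\,u^{\alpha-1}\,du,\qquad\alpha>0 .
$$

Let $\eta(v)=(1-2^{1-v})\zeta(v)$ be the Dirichlet eta function. We will use two identities:

$$
\int_0^\infty g_2(u)\,u^{v-1}du=2\,\Gamma(v)\,\eta(v-1)\quad(\operatorname{Re}v>0),\qquad M_k(1)=1+\frac{k-2}{k-1}\log k. \tag{1}
$$

The first governs Section 5 and the second Section 6. All proofs are in the appendix.

## 5 Recovering Robustness from Sharpness

With two classes, $T(s)=\int g_2(sm)\,d\mu$ is a multiplicative convolution of the margin law with a fixed kernel, and it can be inverted.

**Theorem 5.** *For $k=2$, the profile $T$ determines the vulnerability curve $R$.*

**Scaling laws.** Exact inversion uses every detail of the profile. It is more natural to ask whether the decay of sharpness at large scales gives the decay of vulnerability at small radii. Define

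$$
\tau(\alpha)=\inf\{|\gamma|:\eta(\alpha-1+i\gamma)=0\}\in(0,\infty],\qquad\lambda(\alpha)=\frac{2\pi\alpha}{\tau(\alpha)} .
$$

**Theorem 6.** *Let $\alpha,C>0$, and assume that triple ties are negligible: $\mu(m_3\le t)=o(t^\alpha)$ as $t\to0$.*

*(a) If $R(t)\sim Ct^\alpha$ as $t\to0$, then $T(s)\sim CM_2(\alpha)s^{-\alpha}$ as $s\to\infty$.*

*(b) If $T(s)\sim CM_2(\alpha)s^{-\alpha}$, then with $\lambda=\lambda(\alpha)$,*

$$
\frac{\lambda}{e^\lambda-1}\le\liminf_{t\to0}\frac{R(t)}{Ct^\alpha}\le\limsup_{t\to0}\frac{R(t)}{Ct^\alpha}\le\frac{\lambda}{1-e^{-\lambda}} .
$$

*Both bounds are read as 1 when $\tau(\alpha)=\infty$.*

*(c) If $\tau(\alpha)<\infty$, there is a two-class model with unit-norm features for which $T(s)=cs^{-\alpha}+O(e^{-s})$ with $c>0$, but $R(t)/t^\alpha$ has no limit. For $\alpha=2$, there is one that attains both bounds in (b).*

The assumption on ties is automatic for $k=2$. For any $k$ and $\alpha<2$, it holds if the centered logits have a bounded density with bounded support. The idea behind (c) is that a zero of $\eta$ is a frequency at which the margin density can oscillate in $\log m$ without affecting the leading behavior of the profile.

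Call $\alpha$ *exceptional* if the converse of (a) fails.

**Corollary 7.** *The exceptional exponents are $2$ and the numbers $1+\operatorname{Re}\rho$, where $\rho$ is a nontrivial zero of $\zeta$. In particular:*

*(a) The exponent 1 is not exceptional. If $\mu(m_3\le t)=o(t)$, then $\kappa(sw)\to C\|w\|_2$ if and only if $R(t)\sim Ct$.*

*(b) The exponents $3/2$ and $2$ are exceptional. They are the only ones if and only if the Riemann hypothesis holds.*

*(c) Unconditionally, for $\alpha\notin\{3/2,2\}$ both bounds in Theorem 6(b) are within $3\cdot10^{-12}$ of 1.*

Part (a) reverses the calculation in the introduction, without assuming that the margin has a density. It rests on the absence of zeros of $\zeta$ on the line $\operatorname{Re}v=1$, the fact behind the prime number theorem.

## 6 Three Classes Suffice to Deceive

With three classes, two rivals can produce the same curvature as one closer rival. At a single scale this is unsurprising. We show that the imitation can be exact at all scales at once.

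**Exchanging profiles.** Let $Z$ be a random logit vector with positive margin and profile $T_Z$, and put $\theta=1-1/k$. By Lemma 3, $T_Z/\theta$ decreases continuously from 1 to 0. It is therefore the tail function of a positive random variable $A_Z$, which we take independent of everything else.

**Lemma 8.** *For any two such vectors $Z$ and $Z'$, the vectors $Z/A_{Z'}$ and $Z'/A_Z$ have the same profile.*

Indeed, the profile of $Z/A_{Z'}$ is $\mathbb E\,T_Z(s/A_{Z'})=\theta\,\mathbb P(A_ZA_{Z'}>s)$, which is symmetric in $Z$ and $Z'$. The margin laws have no such symmetry. Applying the lemma to the two extreme configurations of Section 4 gives the following.

**Theorem 9 (Twins).** *Let $k\ge3$, $y>1$ and $\varepsilon>0$. There are a linear classifier $w$, a radius $\delta$, and two class-balanced distributions on which $w$ makes no errors, such that:*

*(a) the relative sharpness $\kappa(sw)$ is the same on both for every $s>0$;*

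*(b) their Hessians satisfy $\|H_1(sw)-H_2(sw)\|_*\le\varepsilon\operatorname{Tr}H_1(sw)$ for every $s>0$, where $\|\cdot\|_*$ is the trace norm;*

*(c) their $\ell_2$-robust accuracies at radius $\delta$ are within $\varepsilon$ of*

$$
1-\frac{2ky}{(k-1)(1+y)^2}\qquad\text{and}\qquad\Big(\frac{y-1}{y+k-1}\Big)^2 .
$$

For $y=k^{2/3}$, these values tend to 1 and 0 as $k\to\infty$. By (b), the top eigenvalue and the Frobenius norm of the Hessian are deceived as well, up to an arbitrarily small relative error.

**The exact size of the ambiguity.** For power laws we can say precisely how much the profile determines.

**Theorem 10.** *Let $k\ge3$ and $\alpha>0$. If two $k$-class models have the same profile and $R_i(t)\sim C_it^\alpha$ with $C_i>0$, then*

$$
\frac{C_2}{C_1}\le\frac{M_k(\alpha)}{M_2(\alpha)} .
$$

*Equality is attained by one linear classifier on two distributions. For $\alpha=1$, the bound is $1+\frac{k-2}{k-1}\log k$.*

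**Higher derivatives do not help.** One might hope that the loss, the gradient and the exact Hessian together resolve the ambiguity. They do not.

**Theorem 11.** *Let $k\ge3$ and $n\ge2$. There are two class-balanced distributions on $\mathbb R^k$, with finite $n$-th moments, on which the linear classifier $I$ makes no errors and the following hold. The two population losses have the same value and the same weight derivatives of all orders up to $n$ at $sI$, for every $s>0$. The robust accuracies differ at some radius.*

*The same holds, with derivatives in all weights, for a bias-free ReLU network of any depth with hidden layers $I$ and last layer $sI$.*

The reason is that the loss is smooth where the second and third logits tie, whereas the margin has a kink there. The proof turns this mismatch into an exact linear relation over a convolution algebra.

The distributions above are continuous and unbounded. Exact twins also exist among finite samples.

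**Proposition 12.** *For $k=8$, there are a linear classifier and two finite sets of equal size, with unit-norm features and positive margins, that have the same profile and different vulnerability curves.*

## 7 From Formulas to Numbers

We run no experiments. The table evaluates Theorem 9(c) and Theorem 10 for common numbers of classes.

| $k$ | $y$ | Robust accuracy, twin 1 | Robust accuracy, twin 2 | Largest $C_2/C_1$ at $\alpha=1$ |
|---|---|---|---|---|
| 3 | 3 | 43.8% | 16.0% | 1.55 |
| 10 | 8 | 78.1% | 17.0% | 3.05 |
| 100 | 25 | 92.5% | 3.7% | 5.56 |
| 1000 | 100 | 98.0% | 0.8% | 7.90 |

The features of twin 1 lie along one ray per class, a noisy form of neural collapse (Papyan et al., 2020). In twin 2, each input has one close rival. The ambiguity grows with $k$. This is consistent with the weaker correlation between sharpness and basin width that Walter et al. (2025) report on CIFAR-100, although we have not tested it as the cause.

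The two-class exceptions are also of visible size. At $\alpha=3/2$, the first zeta zero makes $R(t)/t^{3/2}$ oscillate by about $\pm10.6\%$. At $\alpha=2$, the ratio $R(t)/t^2$ can vary by a factor of exactly 4.

## 8 Discussion & Conclusion

Confidence is only one of two obstacles to reading robustness from flatness. It can be removed by measuring at all scales. For two classes this recovers the whole margin law, and for any number of classes it gives the guarantee of Corollary 4. The second obstacle is that curvature aggregates all rival classes, while an attacker needs only the nearest. It appears with three classes and survives every finite order of differentiation. When triple ties are negligible, Theorem 6 shows that it disappears asymptotically.

Our positive results concern margins weighted by squared feature norm, and they reach input space only through a Lipschitz constant. Theorem 11 does not quantify its gap in robust accuracy. We also do not know whether the gaps in Theorem 9 are the largest possible for fixed $k$.

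## References

- *Bernhard Riemann, the Imprecise Probabilist.* arXiv:2612.15215, 2026.
- L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.
- S. W. Graham, J. D. Vaaler. A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.* 265, 1981.
- M. Kac. Can one hear the shape of a drum? *Amer. Math. Monthly* 73, 1966.
- S. P. Khandale. The calibration channel determines the Bayes-error proxy. arXiv:2607.18162, 2026.
- M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
- E. Mammen, A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.
- P.-A. Mattei, B. Loureiro. The well-tempered classifier. arXiv:2602.14862, 2026.
- A. Morosini, M. Gjika, T. Poggio, P. Beneventano. Too sharp, too sure. arXiv:2604.20614, 2026.
- V. Opazo. When a flatness proxy is not a function. arXiv:2609.38540, 2026.
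- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. *NeurIPS*, 2021.
- D. Platt, T. Trudgian. The Riemann hypothesis is true up to $3\cdot10^{12}$. *Bull. London Math. Soc.* 53, 2021.
- J. Rosenblatt, P. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 1982.
- R. Salem. Sur une proposition équivalente à l'hypothèse de Riemann. *C. R. Acad. Sci. Paris* 236, 1953.
- Y. Tsuzuku, I. Sato, M. Sugiyama. Lipschitz-margin training. *NeurIPS*, 2018.
- N. P. Walter, L. Adilova, J. Vreeken, M. Kamp. When flatness does (not) guarantee adversarial robustness. arXiv:2510.14231, 2025.
- N. Wiener. Tauberian theorems. *Ann. of Math.* 33, 1932.

# Appendix

Throughout, $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$.

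## A Basic Facts

### A.1 Proof of Lemma 3

With $p=p(sz)$, we have

$$
\frac{d}{ds}\|p\|^2=2\sum_{i<j}p_ip_j(p_i-p_j)(z_i-z_j)\ge0,
$$

which gives monotonicity.

Sort $z$ in decreasing order. Put $a_j=e^{s(z_j-z_1)}$, $a=a_2=e^{-sm}$ and $S=\sum_{j\ge2}a_j\in[a,(k-1)a]$. Then

$$
\frac{1+S^2/(k-1)}{(1+S)^2}\le\|p\|^2=\frac{1+\sum_{j\ge2}a_j^2}{(1+S)^2}\le\frac{1+aS}{(1+S)^2}.
$$

Both outer expressions are nonincreasing in $S\in[0,k-1]$. Taking $S=(k-1)a$ on the left and $S=a$ on the right gives $g_2(sm)\le G(sz)\le g_k(sm)$.

Finally, $q=\sum_{j\ge3}p_j\le(k-2)e^{-sm_3}$, and

$$
\|p\|^2\ge p_1^2+p_2^2=(1-q)^2(1-g_2(sm))\ge1-g_2(sm)-2q.\qquad∎
$$

### A.2 Proof of Corollary 4

Take $s=3/(2t)$. By Lemma 3, $g_2(3/2)R(t)\le T(s)\le\kappa^*/(s\|w\|_2)$. Since $\frac32g_2(\frac32)>0.447$, we get $R(t)\le t\kappa^*/(0.447\|w\|_2)$.

Logit differences are $\sqrt2\|w\|_2L$-Lipschitz, so an attackable input has $m\le t:=\sqrt2\|w\|_2L\delta$. The fraction of such inputs is at most $R(t)/r^2$, and $\sqrt2/0.447<3.2$. ∎

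### A.3 Proof of the identities (1)

We have $g_2(u)=-2\frac{d}{du}(1+e^u)^{-1}$. For $\operatorname{Re}v>1$, integrate by parts and use $\int_0^\infty u^{v-2}(1+e^u)^{-1}du=\Gamma(v-1)\eta(v-1)$. This gives the first identity, which extends to $\operatorname{Re}v>0$ by analyticity.

For the second, put $q=(k-1)/(e^u+k-1)$. Then $dq=-q(1-q)\,du$ and $g_k=2q-\frac k{k-1}q^2$, so

$$
M_k(1)=\int_0^{1-1/k}\frac{2-\frac{k}{k-1}q}{1-q}\,dq=1+\frac{k-2}{k-1}\log k.\qquad∎
$$

### A.4 Realizing logit laws

Take inputs in $\mathbb R^{k+1}$, $\phi(x)=x$ and $w=B\,[\,I_k\;\;0\,]$, and label each input by its prediction. The distance to the decision boundary is $m/(\sqrt2B)$.

If $\mu$ has bounded support, then for large $B$ the unit vectors $x=(z/B,\sqrt{1-\|z\|^2/B^2})$ realize it.

For general $\mu$, take $x=(z/B,b)$. Fix $\varepsilon\in(0,1)$. The integral $\int\|x\|^{-2}d\mu$ is at most 1 for $b=1$. It exceeds 1 for $b=1-\varepsilon$ once $B$ is large. Hence it equals 1 for some $b\in[1-\varepsilon,1]$.

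Let $\mathcal D$ be the image of $\|x\|^{-2}\mu$ under $z\mapsto x$. Then $\mathbb E_{\mathcal D}\|x\|^2=1$ and the logit law is exactly $\mu$. As $B\to\infty$ we can take $b\to1$, and the unweighted law of $z$ tends to $\mu$ in total variation. One large $B$ serves for two laws at once.

## B Proofs for Section 5

### B.1 Proof of Theorem 5

The atom at zero is $\mu(m=0)=2\lim_{s\to\infty}T(s)$. Let $A>0$ be independent of $m$, with tail function $2g_2$. Then

$$
2T(s)-\mu(m=0)=\mathbb P(m>0,\ A/m>s).
$$

So $T$ determines the convolution of the law of $\log A$ with the law of $-\log m$ restricted to $\{m>0\}$.

Both tails of $\log A$ decay at least exponentially. Its characteristic function is thus analytic near the real line and has isolated zeros. Dividing by it recovers the Fourier transform of the second factor on a dense set, and hence everywhere by continuity. ∎

### B.2 Proof of Theorem 6

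By Lemma 3, $T(s)-\int g_2(sm)\,d\mu$ lies between 0 and

$$
2(k-2)\int_0^\infty e^{-u}\mu(m_3\le u/s)\,du,
$$

which is $o(s^{-\alpha})$ by dominated convergence. We may therefore replace $T(s)$ by $\int g_2(sm)\,d\mu$.

**(a)** If $R(t)\sim Ct^\alpha$, then $R(t)\le C't^\alpha$ for all $t>0$. For every $j\ge2$, dominated convergence gives

$$
s^\alpha\int g_j(sm)\,d\mu=\int_0^\infty(-g_j'(u))\,s^\alpha R(u/s)\,du\;\longrightarrow\;CM_j(\alpha). \tag{2}
$$

The case $j=2$ is the claim.

**(b)** We use the following result of Graham and Vaaler (1981). For each $\lambda>0$ there are continuous integrable functions

$$
f_-(x)\le e^{-\lambda x}\mathbf 1_{x\ge0}\le f_+(x)
$$

whose Fourier transforms vanish outside $[-2\pi,2\pi]$, with $\int f_-=1/(e^\lambda-1)$ and $\int f_+=1/(1-e^{-\lambda})$.

Since $T(s)\to0$, the margin has no atom at zero. Let $\nu$ be the image of $m^{-\alpha}\mu$ under $x=-\log m$. Put $K(x)=e^{-\alpha x}g_2(e^{-x})$ and $E(x)=e^{-\alpha x}\mathbf 1_{x\ge0}$. With $s=e^y$,

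$$
F(y):=\int K(x-y)\,d\nu(x)=s^\alpha\int g_2(sm)\,d\mu,\qquad\int E(x-y)\,d\nu(x)=s^\alpha R(1/s).
$$

The function $F$ is bounded and tends to $C\alpha\int K$ as $y\to\infty$. By (1), $\hat K(\xi)=2\Gamma(\alpha+i\xi)\eta(\alpha-1+i\xi)$, which is nonzero for $|\xi|<\tau(\alpha)$.

Fix $0<\tau'<\tau(\alpha)$. Choose a Schwartz function $\chi$ with $\hat\chi=1/\hat K$ on $[-\tau',\tau']$. If $f$ is continuous and integrable and $\hat f$ vanishes outside this interval, then $f=K*\psi$ with $\psi=f*\chi\in L^1$. Fubini's theorem applies because $K\ge0$ and $F$ is bounded. It gives

$$
\int f(x-y)\,d\nu(x)=\int\psi(v)F(y+v)\,dv\;\longrightarrow\;C\alpha\int K\int\psi=C\alpha\int f .
$$

Apply this to $f(x)=f_\pm(\tau'x/2\pi)$ with parameter $\lambda'=2\pi\alpha/\tau'$. These two functions enclose $E$. Their integrals are $\lambda'/(\alpha(e^{\lambda'}-1))$ and $\lambda'/(\alpha(1-e^{-\lambda'}))$. This proves (b) with $\lambda'$ in place of $\lambda$. Now let $\tau'\uparrow\tau(\alpha)$.

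**(c)** Suppose $\eta(\alpha-1+i\gamma)=0$, which forces $\gamma\neq0$. Let $z=(m,0)$, where $m$ has density $c_0m^{\alpha-1}(1+\cos(\gamma\log m))$ on $(0,1]$.

Extending the integral for $T(s)$ to $m\in(0,\infty)$ changes it by $O(e^{-s})$. The cosine term then integrates to zero by (1). Thus

$$
T(s)=\frac{c_0}{\alpha}M_2(\alpha)s^{-\alpha}+O(e^{-s}),\qquad R(t)=\frac{c_0}{\alpha}\,t^\alpha\Big(1+\operatorname{Re}\frac{\alpha\,t^{i\gamma}}{\alpha+i\gamma}\Big)\quad(t\le1).
$$

Appendix A.4 realizes this law with unit-norm features.

For $\alpha=2$, we have $\tau=2\pi/\log2$ and $\lambda=M_2(2)/2=\log4$. Let $m=2^{-j}$ with probability $3\cdot4^{-j}$ for $j\ge1$. The identity $\operatorname{sech}^2x=\operatorname{csch}^2x-4\operatorname{csch}^22x$ makes the sum for $T$ telescope:

$$
T(s)=\frac6{s^2}-\frac32\operatorname{csch}^2\frac s2 .
$$

Hence $C=3/\log4$, and (b) bounds the limit points of $R(t)/t^2$ by 1 and 4. Since $R(t)=4^{1-j}$ for $2^{-j}\le t<2^{1-j}$, both bounds are attained. ∎

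### B.3 Proof of Corollary 7

By Theorem 6, $\alpha$ is exceptional if and only if $\tau(\alpha)<\infty$. In $\operatorname{Re}v>-1$, the zeros of $\eta$ are the nontrivial zeros of $\zeta$ and the points $1+2\pi ij/\log2$ for integers $j\ne0$. This identifies the exceptional set.

The nontrivial zeros lie in $0<\operatorname{Re}v<1$, by the nonvanishing of $\zeta$ on $\operatorname{Re}v=1$ and the functional equation. Some lie on $\operatorname{Re}v=1/2$. Together with $M_2(1)=1$, this gives (a) and (b).

Platt and Trudgian (2021) proved that all nontrivial zeros with $|\operatorname{Im}\rho|\le3\cdot10^{12}$ have real part $1/2$. For $\alpha\notin\{3/2,2\}$ it follows that $\lambda(\alpha)<4.2\cdot10^{-12}$, which gives (c). ∎

## C Proofs for Section 6

Permuting the coordinates of $z$ uniformly at random changes neither $T$ nor $R$. We do this in C.1 and C.2 to balance the classes.

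### C.1 Proof of Theorem 9

Take the deterministic vectors $Z=e_1$ and $Z'=(0,-1,-N,\dots,-N)$ with $N>1$. Both have margin 1. Let $\mu_1$ and $\mu_2$ be the randomly permuted laws of $Z/A_{Z'}$ and $Z'/A_Z$. Realize them as in A.4 with a common $B$.

**(a)** This is Lemma 8.

**(c)** The margins are $1/A_{Z'}$ and $1/A_Z$, so

$$
R_1(t)=G(Z'/t)/\theta,\qquad R_2(t)=g_k(1/t)/\theta .
$$

Put $t=1/\log y$. Then $1-R_2(t)$ is the second value in (c). As $N\to\infty$, we have $G(Z'/t)\to g_2(\log y)=2y/(1+y)^2$, which gives the first.

Fix $N$ large. Then take $B$ so large that the weighted and unweighted laws are close, and set $\delta=t/(\sqrt2B)$.

**(b)** With $\bar x=x/\|x\|$, we have $H_i(sw)=\int J(sz)\otimes\bar x\bar x^\top d\mu_i$. For $e=e_{k+1}$,

$$
\|\bar x\bar x^\top-ee^\top\|_*=\beta(z):=\frac{2\|z\|}{\sqrt{\|z\|^2+B^2b^2}} .
$$

Under $\mu_i$, the vector $z$ is a scalar amplitude times a permutation of a fixed vector. As functions of the amplitude, $G(sz)$ is nonincreasing and $\beta(z)$ is nondecreasing. Chebyshev's association inequality therefore gives

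$$
\Big\|H_i(sw)-\Big(\int J(sz)\,d\mu_i\Big)\otimes ee^\top\Big\|_*\le\int G(sz)\beta(z)\,d\mu_i\le T(s)\int\beta\,d\mu_i .
$$

Permutation symmetry and $J\mathbf 1=0$ imply

$$
\int J(sz)\,d\mu_i=\frac{T(s)}{k-1}\Big(I-\frac1k\mathbf 1\mathbf 1^\top\Big)
$$

for both $i$. Finally, $\int\beta\,d\mu_i\to0$ as $B\to\infty$, and this integral does not depend on $s$. ∎

### C.2 Proof of Theorem 10

Apply the lower bound of Lemma 3 to the second model and the upper bound to the first. By (2), which needs no assumption on ties,

$$
C_2M_2(\alpha)\le\liminf_{s\to\infty}s^\alpha T(s)\le\limsup_{s\to\infty}s^\alpha T(s)\le C_1M_k(\alpha).
$$

For equality, take $Z=e_1$ and $Z'=(0,-U,-2,\dots,-2)$, where $\mathbb P(U\le t)=t^\alpha$ on $[0,1]$. By Lemma 8, $Z/A_{Z'}$ and $Z'/A_Z$ have the same profile.

For the first, Theorem 6(a) gives

$$
R_1(t)=T_{Z'}(1/t)/\theta\sim M_2(\alpha)t^\alpha/\theta .
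$$

For the second,

$$
R_2(t)=\mathbb P(U\le tA_Z)=\mathbb E\min\{1,(tA_Z)^\alpha\}\sim t^\alpha\,\mathbb EA_Z^\alpha=M_k(\alpha)t^\alpha/\theta .
$$

Appendix A.4 realizes both laws with one linear classifier. ∎

### C.3 Proof of Theorem 11

**Setup.** Inputs $z$ lie in the open cone $\mathcal C=\{z\in(0,\infty)^k:z_1>\max_{j>1}z_j\}$ and have label 1. The loss is $\ell(z)=\log\sum_je^{z_j-z_1}$. On $\mathcal C$, the function $\ell$ and each of its partial derivatives are $O(e^{-m(z)})$.

A partial derivative of order $r\le n$ of $W\mapsto\ell(Wz)$ at $W=sI$ equals $s^{-r}f(sz)$. Here $f$ is a monomial of degree $r$ times an $r$-th partial derivative of $\ell$. List these functions as $f_1=\ell,f_2,\dots,f_N$, and define

$$
K_{j,z}(x)=s^{n+1}\frac{d^{n+1}}{ds^{n+1}}f_j(sz)\Big|_{s=e^x}.
$$

This kernel and its gradient in $z$ are $O(e^{(n+1)x})$ as $x\to-\infty$, and they decay faster than any exponential as $x\to\infty$. Both estimates are locally uniform in $z\in\mathcal C$. Moreover, $K_{j,az}(x)=K_{j,z}(x+\log a)$ for $a>0$.

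Let $\mathcal A$ be the convolution algebra of real functions $\psi$ with $\int|\psi(x)|(e^{-nx}+e^x)\,dx<\infty$. It contains every $K_{j,z}$. Fourier transforms of its elements are analytic near the real line, so $\mathcal A$ has no zero divisors. Let $\mathbb F$ be its field of fractions, and let $\Sigma=\{z\in\mathcal C:m(z)=1\}$.

**A linear relation.** We claim that there are $z^{(1)},\dots,z^{(q)}\in\Sigma$ and $\psi_1,\dots,\psi_q\in\mathcal A$ with

$$
\sum_i\psi_i*K_{j,z^{(i)}}=0\quad\text{for all }j,\qquad\sum_i\psi_i\ne0. \tag{3}
$$

Suppose not. After clearing denominators, every $\mathbb F$-linear relation among the vectors $V(z)=(K_{j,z})_{j\le N}\in\mathbb F^N$, $z\in\Sigma$, has coefficients that sum to zero. The assignment $V(z)\mapsto1$ then extends to a linear functional on $\mathbb F^N$. Clearing denominators again, we find $\chi_0,\dots,\chi_N\in\mathcal A$ with $\chi_0\ne0$ and

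$$
\sum_j\chi_j*K_{j,z}=\chi_0\qquad\text{for all }z\in\Sigma .
$$

Choose a real $\xi\ne0$ with $\hat\chi_0(\xi)\ne0$. The scaling rule for $K_{j,z}$ gives

$$
\sum_j\hat\chi_j(\xi)\,\hat K_{j,z}(\xi)=\hat\chi_0(\xi)\,m(z)^{i\xi}\qquad\text{for all }z\in\mathcal C .
$$

The left side is continuously differentiable in $z$. The right side is not differentiable where $z_2=z_3$ is the second-largest logit, and such points exist because $k\ge3$. This contradiction proves (3).

**The distributions.** Let $\nu$ be the sum over $i$ of the images of $\psi_i(x)\,dx$ under $x\mapsto e^{-x}z^{(i)}$. This is a finite signed measure on finitely many rays, and $|\nu|$ has a finite $n$-th moment. Put $\varphi_j(s)=\int f_j(sz)\,d\nu(z)$.

On these rays, each function $s^r\frac{d^r}{ds^r}f_j(sz)$ is bounded, so we may differentiate under the integral. By (3), $\varphi_j^{(n+1)}=0$. Thus $\varphi_j$ is a polynomial. It tends to zero as $s\to\infty$ by dominated convergence, so $\varphi_j\equiv0$.

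Letting $s\to0$ in $\varphi_1$ gives $\nu(\mathcal C)\log k=0$. The image of $\nu$ under $-\log m$ has density $\sum_i\psi_i\ne0$. Hence the positive and negative parts of $\nu$ have the same nonzero mass. After normalization, they are distributions with different margin laws. The distance to the boundary is $m/\sqrt2$, so their robust accuracies differ at some radius.

The partial derivatives of $\ell$ of positive order are bounded on $\mathbb R^k$. The finite $n$-th moments therefore allow us to differentiate the population losses $n$ times under the expectation. Since $\varphi_j\equiv0$, the values and derivatives agree at every $sI$. Permuting coordinates and labels together at random balances the classes and preserves this agreement.

**Depth.** The data lie on finitely many rays in the open positive orthant. Near the stated weights, every ReLU is active on all the data, so the loss depends only on the product of the weight matrices. The chain rule transfers the agreement to derivatives in all weights.

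The distance to the boundary is still $m/\sqrt2$. Indeed, the ReLU is 1-Lipschitz, and the nearest boundary point of the linear classifier lies in the positive orthant. ∎

### C.4 Proof of Proposition 12

Let $h_a(s)=\cosh(as)/(1+\cosh(as))$, which is $\|p\|^2$ for the two logits $(0,as)$. Define

$$
N_a=18h_ah_{3a}-h_{2a}h_{3a}-3h_ah_{2a}-2h_a^2,\qquad L_a=11h_a+7h_{3a}.
$$

We claim that $L_a-N_a=6$ for all $s$. By rescaling, it suffices to take $a=1$. With $c=\cosh s$ and $u_j=1-h_j$,

$$
u_1=\frac1{1+c},\qquad u_2=\frac1{2c^2},\qquad u_3=\frac1{(1+c)(2c-1)^2}.
$$

Both $u_3(18u_1-u_2-10)$ and $3u_1u_2-4u_2+2u_1^2$ equal $-(5c+1)/(2c^2(1+c)^2)$. Expanding this equality in the $h_j$ proves the claim.

Let $P$ be the determinant with rows $(N_a,L_a,1)$ for $a=2,1,\frac13$. As a formal polynomial in the symbols $h_a$, it is homogeneous of degree 3 with integer coefficients. By the claim, it vanishes as a function of $s$.

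To a monomial $h_ah_{a'}h_{a''}$, associate the logit vector whose eight entries are the subset sums of $(a,a',a'')$. Its margin is $\min\{a,a',a''\}>0$. Its softmax is a product distribution, so at scale $s$ the monomial equals $\|p\|^2$.

Let $S_1$ and $S_2$ collect the vectors with positive and negative coefficients in $P$, with multiplicity. Setting $s=0$ shows $|S_1|=|S_2|$. Since $P$ vanishes for all $s$, the two profiles agree.

Now substitute $\mathbf 1_{a>1}$ for each symbol $h_a$. The result is the number of points with margin above 1 in $S_1$, minus that number in $S_2$. The rows become $(12,18,1)$, $(-1,7,1)$ and $(0,0,1)$, with determinant $102\ne0$. The vulnerability curves therefore differ. Appendix A.4 realizes both sets with unit-norm features. ∎
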